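# RUNNING SHIFT: AGNOSTIC OFFLINE POLICY OPTIMIZATION OVER KERNEL REWEIGHTINGS BY CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The return of a reweighted behavior policy is nonconvex in its weights, so efficient methods with global guarantees rely on structural assumptions. We remove such assumptions for action multipliers $1+\langle\theta,\phi\rangle$, where $\theta$ lies in the unit ball of a Hilbert space. The data are $n$ independent length-$H$ trajectories of a known behavior policy, with returns in $[0,1]$. The environment is otherwise arbitrary. One pass of subgradient descent on a convex loss takes $O(n^2H^2)$ kernel operations. It returns a history-dependent policy whose expected return is at most $\sqrt{eC\log C/n}$ below the best in the class. Here $C$ bounds the product, over time, of one plus the conditional feature variance. This rate is minimax optimal up to a factor of order $\sqrt{\log C}$ when $C\ge2$, whereas finding a near-best member of the class itself is NP-hard. If only the comparator has bounded pathwise coverage, the same algorithm succeeds in time quasi-polynomial in that coverage, the total feature variance, and the inverse accuracy. Both results come from replacing the fixed shift of the quadratic Power-Mirror update by a running one.

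## 1 INTRODUCTION

An offline learner sees trajectories of a *behavior policy* $\pi_\beta$ and must return something better. A cautious approach is to multiply each action probability by a factor near one. Importance sampling then estimates the return of every candidate without any model of the environment. Finding the best candidate is harder, because its trajectory weight is a product of $H$ learned factors.

Power Mirror (Anonymous, 2026) obtains bounded multipliers from a shifted power mean. It proves improvement under exact evaluation and tests a fitted candidate on held-out data. It leaves finite-sample near-optimality open, and expects such a result to need realizability and concentrability. Efficient methods with global guarantees do make assumptions of this kind (Agarwal et al., 2021; Sherman et al., 2025; Zheng, 2026). Methods that avoid them maximize a nonconvex importance-sampling objective (Peshkin & Shelton, 2002; Metelli et al., 2018).

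**The question.** Can an efficient learner match the best bounded reweighting in a rich class, with no assumption on values or dynamics? For kernel classes it can, provided that its output may remember the past.

**A shift that runs.** Given behavior-centered scores $f_t$, we keep the running sum $X_t=1+f_1+\dots+f_t$ and act according to

$$\pi_f(a|h_t)\ \propto\ \pi_\beta(a|h_t)\,\big(X_{t-1}+f_t(h_t,a)\big)_+ .$$

The action ratios telescope, and their product is at most $(X_H)_+$. This gives a convex upper bound on expected loss. Every policy has scores at which the bound is exact.

**From products to a kernel.** For a multiplier $1+\langle\theta,\phi\rangle$, those scores are linear in the iterated sums of the features. The iterated sums have a kernel that is cheap to evaluate. Their second moment is controlled by the same constant $C$ that controls importance sampling.

Our results are: (i) an exact convex surrogate for policy optimization, and near-optimality of a single improvement step at large shifts; (ii) an efficient agnostic learner for kernel reweightings, with statistical and computational lower bounds; and (iii) versions that certify improvement, or that need only a sampler for $\pi_\beta$. Related work and all proofs follow the references.

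## 2 The running-shift update and its convex guarantee

At step $t\le H$ the agent sees the history $h_t=(o_1,a_1,\dots,a_{t-1},o_t)$ and chooses $a_t$. A return $G\in[0,1]$ is revealed at the end. Observations and the return may depend on the past in any stochastic way. Logged actions are drawn from $\pi_\beta(\cdot|h_t)$, so there is no hidden confounding.

All policies are absolutely continuous with respect to $\pi_\beta$ and may depend on history. We write $\mathbb E$ for expectation under behavior and $\mathbb E_t=\mathbb E[\,\cdot\,|h_t]$. Define

$$W_t^\pi=\prod_{s\le t}\frac{\pi(a_s|h_s)}{\pi_\beta(a_s|h_s)},\qquad J(\pi)=\mathbb E[W_H^\pi G],\qquad \chi^2(\pi)=\mathbb E[(W^\pi_H)^2]-1 .$$

A *score* is a sequence of integrable functions $f_t(h_t,a_t)$ with $\mathbb E_tf_t=0$. Set $X_t=1+\sum_{s\le t}f_s$. When $X_{t-1}>0$, the *running-shift policy* is

$$\pi_f(a|h_t)=\pi_\beta(a|h_t)\,\frac{(X_{t-1}+f_t(h_t,a))_+}{\mathbb E_t[(X_t)_+]}. \tag{1}$$

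At other histories, which it never reaches, it follows $\pi_\beta$. The surrogate loss is

$$F(f)=\mathbb E\big[(1-G)(X_H)_+\big]. \tag{2}$$

**Theorem 1 (Exact convex surrogate).** *Every score satisfies $W_t^{\pi_f}\le (X_t)_+$ for all $t$. If $X_H\ge0$ almost surely, then $W_H^{\pi_f}=X_H$. The functional $F$ is convex, and*

$$J(\pi_f)\ge 1-F(f). \tag{3}$$

*Conversely, every policy $\pi$ has a score $f$ with $F(f)=1-J(\pi)$. Hence*

$$\sup_\pi J(\pi)-J(\pi_f)\le F(f)-\inf_{f'}F(f').$$

Excess surrogate loss therefore bounds lost return with constant one, at every horizon. No constraint keeps $X_t$ positive, so $F$ can be minimized over any linear space of scores. The bound on $W_H^{\pi_f}$ also controls the expectation of every other nonnegative cost.

## 3 One improvement step and trajectory-level optimality

The simplest score comes from the behavior advantage $A_t=\mathbb E[G|h_t,a_t]-\mathbb E[G|h_t]$. Let $\widehat A$ be a square-integrable score that estimates $A$. Choose a shift $b>0$ and put $f=\widehat A/b$. Until clipping occurs, the action ratio in (1) is

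$$1+\frac{\widehat A_t}{b+\sum_{s<t}\widehat A_s}.$$

The quadratic Power-Mirror ratio has the same form, with denominator $(b^2+\mathbb E_t\widehat A_t^2)^{1/2}$. That update is optimal in a $\chi^2$ ball at one state. The running denominator extends this property to whole trajectories. Define

$$\Gamma_b(\pi)=J(\pi)-J(\pi_\beta)-\tfrac b2\chi^2(\pi),$$

$$\Sigma^2=\sum_t\mathbb EA_t^2,\qquad \widehat\Sigma^2=\sum_t\mathbb E\widehat A_t^2,\qquad \mathcal E^2=\sum_t\mathbb E(\widehat A_t-A_t)^2 .$$

**Theorem 2 (Trajectory-level optimality of one step).** *Every policy satisfies $\Gamma_b(\pi)\le\Sigma^2/(2b)$, and*

$$\Gamma_b(\pi_{\widehat A/b})\ge\frac1{2b}\Big(\Sigma^2-\mathcal E^2-\frac{\widehat\Sigma^2}{b(b+2)}\Big). \tag{4}$$

*For $b\ge1$, the exact critic also gives $\Gamma_b(\pi_{A/b})\ge(1-24\cdot2^{-b})\Sigma^2/(2b)$. If $b+\sum_tA_t\ge0$ almost surely, then $\pi_{A/b}$ maximizes $J$ over all policies with $\chi^2(\pi)\le\Sigma^2/b^2$.*

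Once the shift is at least the range of the return, one exact step obtains at least two thirds of the optimal penalized gain. Critic error enters quadratically and is measured only under behavior.

**Why one step is not always enough.** Suppose behavior takes a special first action with probability $q$, and otherwise receives $1/2$. After the special action it chooses uniformly between returns $0$ and $1$. Then $A_1=0$, so $\pi_{A/b}$ gains at most $q/2$. At $b=q/4$, the policy that always earns $1$ has $\Gamma_b\ge1/4$. Larger improvements need richer scores, and so does a critic class that cannot represent $A$.

## 4 Agnostic learning over kernel reweightings

In Sections 4–6 the action set $\mathcal A$ is finite and $\pi_\beta$ is known. Let $\phi_t=\phi(h_t,a_t)$ take values in a separable Hilbert space $\mathcal H$, with $\mathbb E_t\phi_t=0$. Any feature map can be centered this way. We count an inner product of two features as one operation.

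Call $\theta\in\mathcal H$ *admissible* if $1+\langle\theta,\phi\rangle\ge0$ everywhere, and define

$$\pi_\theta(a|h)=\pi_\beta(a|h)\big(1+\langle\theta,\phi(h,a)\rangle\big),\qquad v_t=\mathbb E_t\|\phi_t\|^2 .$$

Let $\Theta$ be the set of admissible $\theta$ with $\|\theta\|\le1$, and let $J^\star=\sup_{\theta\in\Theta}J(\pi_\theta)$.

**The lifted features.** Fix $\lambda>0$. In the tensor space $\bigoplus_{j\ge0}\mathcal H^{\otimes j}$, set

$$\Psi_0=(1,0,0,\dots),\qquad \Psi_t=\Psi_{t-1}+\sqrt\lambda\,\Psi_{t-1}\otimes\phi_t. \tag{5}$$

Let $\mathcal B_R$ be the ball of radius $R$ among vectors whose level-zero component vanishes. Each $w\in\mathcal B_R$ defines the score $f_t=\langle w,\Psi_t-\Psi_{t-1}\rangle$, for which $X_t=1+\langle w,\Psi_t\rangle$. We write $\pi_w$ and $F(w)$ for its policy and loss.

**The algorithm.** The parameters are $\lambda$, $R$, and a bound $M\ge\mathbb E\|\Psi_H\|^2$.

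1. Set $w_1=0$ and $\alpha=R/\sqrt{Mn}$.
2. For trajectories $i=1,\dots,n$, compute
$$g_i=(1-G_i)\,\mathbf 1\{1+\langle w_i,\Psi_H^{(i)}\rangle>0\}\,(\Psi_H^{(i)}-\Psi_0).$$
Let $w_{i+1}$ be the projection of $w_i-\alpha g_i$ onto $\mathcal B_R$.
3. Return $\widehat\pi=\pi_{\bar w}$, where $\bar w=n^{-1}\sum_{i\le n}w_i$.

No tensor is ever formed. For two trajectories, $K_{s,t}=\langle\Psi_s,\Psi'_t\rangle$ satisfies $K_{s,0}=K_{0,t}=1$ and

$$K_{s,t}=K_{s-1,t}+K_{s,t-1}+\big(\lambda\langle\phi_s,\phi'_t\rangle-1\big)K_{s-1,t-1}. \tag{6}$$

**Theorem 3 (Efficient agnostic policy optimization).** *Suppose that $\prod_t(1+v_t)\le C$ almost surely, for a known $C>1$. Run the algorithm on $n$ independent behavior trajectories with $\lambda=1+1/\log C$, $R^2=\log C$, and $M=eC$. Then*

$$\mathbb E\,J(\widehat\pi)\ \ge\ J^\star-\sqrt{\frac{eC\log C}{n}}, \tag{7}$$

*and $\chi^2(\widehat\pi)\le eC\log C$ for every dataset. Training takes $O(n^2H^2)$ operations. Each decision of $\widehat\pi$ takes $O(|\mathcal A|nH)$ operations.*

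The theorem needs no realizability, completeness, gradient dominance, or Markov property. The dimension does not appear, and the horizon enters the error only through $C$.

If $\|\phi\|\le\eta\le1$, every comparator lies in the ratio box $[1-\eta,1+\eta]$, and we may take $C=(1+\eta^2)^H$. At $\eta=H^{-1/2}$ the error is at most $e/\sqrt n$. The worst-case trajectory weight, on which the Power-Mirror deployment test is based, is then of order $e^{\sqrt H}$.

**When only the comparator is covered.** The constant $C$ charges for variance in every feature direction. A good comparator may use few directions, or may depart from behavior at only a few steps. Say that $\theta$ has *pathwise coverage* $C_\star$ if, almost surely,

$$\prod_t\big(1+\mathbb E_t\langle\theta,\phi_t\rangle^2\big)\le C_\star .$$

Each factor is one plus the $\chi^2$ divergence of $\pi_\theta(\cdot|h_t)$ from behavior.

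**Theorem 4 (Single-policy coverage).** *Suppose that $\sum_tv_t\le V$ almost surely. Fix $C_\star\ge1$ and $\varepsilon\in(0,1)$, and let $k=\lceil2\log_2(2C_\star/\varepsilon)\rceil$. Run the algorithm with $\lambda=k/(V+2k)$, $R^2=2\lambda^{-k}$, and $M=e^k$. If*

$$n\ge 8\varepsilon^{-2}\big(e(2+V/k)\big)^k,$$

*then $\mathbb E\,J(\widehat\pi)\ge J(\pi_\theta)-\varepsilon$ for every $\theta\in\Theta$ with pathwise coverage $C_\star$.*

For features of norm at most one, Theorem 3 can require about $2^H$ trajectories. Theorem 4 needs only $(2H)^{O(\log(2C_\star/\varepsilon))}$ trajectories and operations.

## 5 Statistical and computational limits

The *regret* of a learner is $J^\star-\mathbb E\,J(\widehat\pi)$. In parts (a) and (b) below, the learner has unlimited computation and may return any policy.

**Theorem 5 (Limits of agnostic learning).** *Each statement holds with two actions and uniform behavior.*

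*(a) Let $C\ge2$ be a power of two and let $H\ge\log_2C$. Every learner has regret at least $\frac1{80}\min\{1,\sqrt{C/n}\}$ on some instance of Theorem 3.*

*(b) Let $\eta\le1$ and $\eta^2H\ge12$. Every learner has regret at least $\frac1{80}\min\{1,e^{\eta^2H/16}/\sqrt n\}$ on some instance with $\|\phi\|\le\eta$.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in $\dim\mathcal H$ and $1/\varepsilon$ finds, with probability $2/3$, a parameter $\theta\in\Theta$ with $J(\pi_\theta)\ge J^\star-\varepsilon$. This holds even for $H=3$ and $C=8$.*

*(d) Suppose a learner achieves the conclusion of Theorem 4 with $\varepsilon=1/8$. Suppose also that training and execution take time $T(V,C_\star)\,\mathrm{poly}(H,\dim\mathcal H)$. Then $r$-sparse parities of $d$ uniform bits, with label noise $1/4$, can be predicted with expected accuracy $5/8$ in time $T(r^2d,2^r)\,\mathrm{poly}(d)$.*

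Part (a) shows that (7) is optimal up to a factor of order $\sqrt{\log C}$. Part (b) shows that exponential dependence on $\eta^2H$ remains necessary when each step is small. Part (c) explains why our output leaves the comparison class.

The best known algorithms for noisy sparse parities take time $d^{\Omega(r)}$ for fixed $r$ (Valiant, 2015). If that cost is inherent, part (d) shows that an exponent of order $\log C_\star$ is necessary in Theorem 4.

## 6 Certified deployment without a chosen radius

By (3), $F(0)-F(w)$ is a lower bound on $J(\pi_w)-J(\pi_\beta)$. It can be estimated on held-out trajectories without computing any normalizer in (1). The same estimate can select the size of the comparison class.

Suppose we know a continuous, strictly increasing, unbounded function $C(\cdot)$ with $C(0)=1$ such that, almost surely,

$$\prod_t(1+\rho^2v_t)\le C(\rho)\qquad\text{for all }\rho\ge0 .$$

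For example, $\sum_tv_t\le V$ permits $C(\rho)=e^{\rho^2V}$.

**Theorem 6 (Safety and near-optimality together).** *Under this assumption, let $n\ge4$, $\delta\in(0,1/2)$, and $\iota=\log(2\lceil\log_2n\rceil/\delta)$. A procedure using $O(\iota\log n)$ runs of the algorithm returns $\pi_{\rm dep}$ with the following guarantee. With probability at least $1-\delta$, we have $J(\pi_{\rm dep})\ge J(\pi_\beta)$ and*

$$J(\pi_{\rm dep})\ge J(\pi_\theta)-c\sqrt{\frac{\iota\,C(\|\theta\|)\log\big(2C(\|\theta\|)\big)}{n}}$$

*for every admissible $\theta$, of any norm. The constant $c$ is universal.*

## 7 A sampler-only actor with a pointwise ratio box

Policy (1) uses behavior probabilities, and its action ratios need not lie in a fixed box. We can address both points by applying the algorithm to the decisions made inside a rejection sampler.

Let the action space be arbitrary. Assume only that $\pi_\beta(\cdot|h)$ can be sampled, during both training and deployment. For features $\psi$ that need not be centered, consider the gated policies

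$$\pi^{\rm g}_\theta(da|h)\propto\big(1+\langle\theta,\psi(h,a)\rangle\big)\,\pi_\beta(da|h),\qquad\|\theta\|\le1 .$$

**Theorem 7 (Ratio-preserving actor).** *Suppose that $\|\psi\|\le\eta\le1/20$. From $n$ independent behavior trajectories, $O(n^2H^2\log^2(2nH))$ operations and sampler calls produce a policy with*

$$\mathbb E\,J(\widehat\pi)\ge\sup_{\|\theta\|\le1}J(\pi^{\rm g}_\theta)-\frac{2e^{36\eta^2H}}{\sqrt n}.$$

*At every step, its density relative to $\pi_\beta$ lies in $[1/2,2]$, and it uses at most three behavior draws in expectation.*

This covers the softmax policies $\pi\propto\pi_\beta\exp\langle\vartheta,\varphi\rangle$ with $\|\vartheta\|\le1$ and $\|\varphi\|\le\zeta\le1/30$, taking $\eta=\sqrt2\,\zeta$. By Theorem 5(b), the exponent $\eta^2H$ has the right order.

## 8 Limitations and Conclusion

Our coverage constants concern trajectories and can be exponentially larger than occupancy ratios. Theorem 5 shows that this cannot be avoided without assumptions on the environment. The output depends on history and stores the training trajectories. The logger must be known or samplable. The constant in the exponent of Theorem 7 is loose, and we report no experiments.

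Within these limits, offline optimization over kernel reweightings takes time polynomial in the horizon and in the minimax sample size. One improvement step with a running shift is nearly optimal at large shifts. The same update, applied to iterated sums of features, competes with the whole class.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

## REFERENCES

Y. Abbasi-Yadkori, P. Bartlett, and A. Malek. Linear programming for large-scale Markov decision problems. *ICML*, 2014.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

Anonymous. Power Mirror: Offline policy improvement with bounded reweighting. Submitted to ICLR 2027, 2026.

D. Brandfonbrener, W. Whitney, R. Ranganath, and J. Bruna. Offline RL without off-policy evaluation. *NeurIPS*, 2021.

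Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

J. Kalsi, T. Lyons, and I. Perez Arribas. Optimal execution with rough path signatures. *SIAM Journal on Financial Mathematics*, 11, 2020.

F. Király and H. Oberhauser. Kernels for sequentially ordered data. *JMLR*, 20, 2019.

H. Kunita and S. Watanabe. On square integrable martingales. *Nagoya Mathematical Journal*, 30, 1967.

N. Laha, A. Sonabend-W, R. Mukherjee, and T. Cai. Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Annals of Statistics*, 52, 2024.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19, 2019.

A. Metelli, M. Papini, F. Faccio, and M. Restelli. Policy optimization via importance sampling. *NeurIPS*, 2018.

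T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

H.-R. Pan and B. Schölkopf. Skill or luck? Return decomposition via advantage functions. *ICLR*, 2024.

L. Peshkin and C. Shelton. Learning from scarce experience. *ICML*, 2002.

D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 2011.

U. Sherman, T. Koren, and Y. Mansour. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv preprint, 2025.

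P. Thomas, G. Theocharous, and M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62, 2015.

B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14, 1996.

R. Wang. The certification exponent: Instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345, 2026.

Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

# Appendix

## A Background and related work

**Agnostic and efficient policy optimization.** Jia et al. (2023) study the statistical complexity of competing with a policy class. The guarantees of Agarwal et al. (2021) for restricted classes contain a value-approximation error, and Sherman et al. (2025) assume a form of gradient dominance. Zheng (2026) gives an efficient offline learner under linear realizability and occupancy coverage for all policies. Occupancy coverage can be much weaker than ours, so that result and Theorem 3 are incomparable. We know of no earlier polynomial-time guarantee like (7) in an arbitrary environment.

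**Convex formulations.** Linearity of return in trajectory weights is the sequence form of von Stengel (1996). The closest algorithmic precedent is Abbasi-Yadkori et al. (2014). In a known MDP, they minimize a penalized convex objective over a subspace of occupancy measures and decode by taking positive parts. Their comparators must have occupancies near that subspace. Our subspace satisfies the flow equations in every environment and contains the weights of the entire policy class.

Laha et al. (2024) show that broad families of concave, reward-weighted margin surrogates are inconsistent for multistage decisions. Loss (2) lies outside those families: it is weighted by cost and decoded through (1).

**Kernel relaxations and signatures.** We take from Shalev-Shwartz et al. (2011) the strategy of learning a nonconvex class inside a larger kernel ball. The features (5) are a discrete path signature, and (6) is a form of the sequence kernel of Király & Oberhauser (2019). Expanding a stochastic exponential in iterated sums is classical. Signatures have also been used to linearize trading problems (Kalsi et al., 2020). The additions here are the decoding inequality and the coverage bound on the lifted features.

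**One-step improvement and certification.** Brandfonbrener et al. (2021) document the empirical strength of one-step methods. Russo (2026) shows that success conditioning maximizes a first-order surrogate in a $\chi^2$ trust region. Theorem 2 concerns the true return. Its proof uses the orthogonal decomposition of Kunita & Watanabe (1967), familiar from quadratic hedging. Pan & Schölkopf (2024) give a related decomposition of returns. The held-out test in Theorem 6 follows Thomas et al. (2015), and Wang (2026) studies optimal sequential certification.

## B Proofs

### B.1 Proof of the exact convex surrogate

Write $W_t=W_t^{\pi_f}$ and argue by induction from $W_0=X_0=1$. If $X_{t-1}\le0$, then $W_{t-1}=0$, so $W_t=0$. Otherwise,

$$\mathbb E_t[(X_t)_+]\ge\mathbb E_tX_t=X_{t-1}\ge W_{t-1}.$$

Thus (1) is well defined, and $W_t=W_{t-1}(X_t)_+/\mathbb E_t[(X_t)_+]\le(X_t)_+$. If $X_H\ge0$, then $W_H\le X_H$ and both have mean one, so they agree almost surely.

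Since $1-G\ge0$, the functional $F$ is convex, and $1-J(\pi_f)=\mathbb E[(1-G)W_H]\le F(f)$.

For any policy $\pi$, the differences $f_t=W_t^\pi-W_{t-1}^\pi$ form a score with $X_H=W_H^\pi$. For this score $F(f)=1-J(\pi)$. Together with (3), this gives $\inf F=1-\sup J$ and the last claim. ∎

### B.2 Proof of one-step optimality

Let $f$ be a square-integrable score and write $X=X_H$. The $f_t$ are orthogonal, and $\mathbb E[f_tG]=\mathbb E[f_tA_t]$. Completing the square gives

$$\mathbb E[XG]-J(\pi_\beta)-\tfrac b2(\mathbb EX^2-1)=\frac1{2b}\Big(\Sigma^2-\sum_t\mathbb E(bf_t-A_t)^2\Big). \tag{8}$$

For a policy with finite $\chi^2$, take $f_t=W^\pi_t-W^\pi_{t-1}$. The left side is then $\Gamma_b(\pi)$, which proves the upper bound.

Now take $f=\widehat A/b$ and put $y=b(-X)_+$. Theorem 1 gives

$$J(\pi_f)\ge\mathbb E[XG]-\frac{\mathbb Ey}{b},\qquad \mathbb E(W_H^{\pi_f})^2\le\mathbb EX^2-\frac{\mathbb Ey^2}{b^2}.$$

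Substituting into (8),

$$\Gamma_b(\pi_f)\ge\frac1{2b}\big(\Sigma^2-\mathcal E^2-\mathbb E[2y-y^2]\big). \tag{9}$$

When $y>0$ we have $|\sum_t\widehat A_t|=y+b$. Also,

$$(y+b)^2-b(b+2)(2y-y^2)=\big((b+1)y-b\big)^2\ge0 .$$

Hence $\mathbb E[2y-y^2]\le\widehat\Sigma^2/(b(b+2))$, which proves (4).

Suppose from now on that $\widehat A=A$. If $b+\sum_tA_t\ge0$, then $y=0$, so the policy maximizes $\Gamma_b$. Its divergence is $\Sigma^2/b^2$, so it also maximizes $J$ in that ball.

For the exponential bound, let $Y_t=\sum_{s\le t}A_s$. Let $\tau_j$ be the first time at which $|Y_t|\ge2j+1$. Kolmogorov's inequality gives $\Pr(\tau_0\le H)\le\Sigma^2$.

The $A_t$ are among the orthogonal increments of the Doob martingale of $G$. Their total conditional variance after any stopping time is therefore at most $1/4$. Since $|A_t|\le1$, reaching $\tau_{j+1}$ from $\tau_j$ requires a further displacement of at least one. By the same inequality, this has conditional probability at most $1/4$.

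Thus $\Pr(\tau_j\le H)\le4^{-j}\Sigma^2$, and $\Pr(|Y_H|\ge x)\le2^{3-x}\Sigma^2$ for $x\ge1$. Integrating over $x\ge b$ gives $\mathbb Ey\le12\cdot2^{-b}\Sigma^2$. Substitution into (9) completes the proof. ∎

### B.3 The lifted features and the algorithm

For $\theta\in\mathcal H$, let $e_j(\theta)$ be the $j$th elementary symmetric polynomial in $\langle\theta,\phi_1\rangle,\dots,\langle\theta,\phi_H\rangle$. Define

$$w_{\theta,k}=\sum_{j=1}^k\lambda^{-j/2}\theta^{\otimes j}.$$

**Lemma 1.** *For every $\lambda>0$:*

*(i) $1+\langle w_{\theta,k},\Psi_H\rangle=\sum_{j=0}^ke_j(\theta)$. For admissible $\theta$ and $k\ge H$, this equals $W_H^{\pi_\theta}$.*

*(ii) $\mathbb E_t\|\Psi_t\|^2=(1+\lambda v_t)\|\Psi_{t-1}\|^2$. If $\prod_t(1+\lambda v_t)\le M$ almost surely, then $\mathbb E\|\Psi_H\|^2\le M$.*

*(iii) Recursion (6) holds.*

*Proof.* By induction on $t$, level $j$ of $\Psi_t$ is

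$$\lambda^{j/2}\sum_{t_1<\dots<t_j\le t}\phi_{t_1}\otimes\dots\otimes\phi_{t_j}.$$

At $t=H$, its inner product with $\lambda^{-j/2}\theta^{\otimes j}$ is $e_j(\theta)$. Since $\sum_je_j(\theta)=\prod_t(1+\langle\theta,\phi_t\rangle)$, part (i) follows.

The other parts use the identity $\langle u\otimes x,u'\otimes x'\rangle=\langle u,u'\rangle\langle x,x'\rangle$. Expand $\|\Psi_t\|^2$ using (5). The cross term is linear in $\phi_t$, so its conditional mean is zero. This gives the equality in (ii). It follows that $\|\Psi_t\|^2/\prod_{s\le t}(1+\lambda v_s)$ has mean one for every $t$, which gives the bound.

Finally,

$$\langle\Psi_s-\Psi_{s-1},\Psi'_t-\Psi'_{t-1}\rangle=\lambda K_{s-1,t-1}\langle\phi_s,\phi'_t\rangle .$$

Expanding the left side gives (6). ∎

**Lemma 2.** *If $\mathbb E\|\Psi_H\|^2\le M$, then $\mathbb EF(\bar w)\le\inf_{w\in\mathcal B_R}F(w)+R\sqrt{M/n}$. The running times are those stated in Theorem 3.*

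*Proof.* The process $\Psi_t$ is a square-integrable martingale, so each $w$ defines a score. We use the standard subgradient argument (Nemirovski et al., 2009).

Given $w_i$, the mean of $g_i$ is a subgradient of $F$ at $w_i$, and $\mathbb E\|g_i\|^2\le M$. For $w\in\mathcal B_R$,

$$\|w_{i+1}-w\|^2\le\|w_i-w\|^2-2\alpha\langle g_i,w_i-w\rangle+\alpha^2\|g_i\|^2 .$$

Take expectations, sum over $i$, and use convexity. This gives

$$\mathbb EF(\bar w)-F(w)\le\frac{R^2}{2\alpha n}+\frac{\alpha M}{2}=R\sqrt{M/n}.$$

Every iterate is a linear combination of the vectors $\Psi_H^{(i)}-\Psi_0$. Their Gram matrix has entries $K_{H,H}-1$ and costs $O(n^2H^2)$ by (6). Maintaining the coefficients and the norm then costs $O(n)$ per iteration.

At deployment, keep the current column of the array $K$ for each training trajectory. Extending these columns by one candidate action costs $O(nH)$ and gives the corresponding value of $X_t$. ∎

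### B.4 Proof of efficient agnostic policy optimization

Since $\lambda\ge1$, Bernoulli's inequality gives $1+\lambda v_t\le(1+v_t)^\lambda$. By Lemma 1(ii), $\mathbb E\|\Psi_H\|^2\le C^\lambda=eC$.

For $\theta\in\Theta$,

$$\|w_{\theta,H}\|^2\le\sum_{j\ge1}\lambda^{-j}=\log C=R^2 .$$

Lemma 1(i) gives $F(w_{\theta,H})=1-J(\pi_\theta)$. Lemma 2 and (3) now prove (7).

For any fixed $w\in\mathcal B_R$, Theorem 1 gives $\chi^2(\pi_w)\le\mathbb EX_H^2-1=\mathbb E\langle w,\Psi_H\rangle^2\le R^2M$. ∎

### B.5 Proof of the single-policy guarantee

Lemma 1(ii) gives $\mathbb E\|\Psi_H\|^2\le e^{\lambda V}\le e^k=M$. Since $\lambda\le1/2$, we have $\|w_{\theta,k}\|^2\le\sum_{j=1}^k\lambda^{-j}\le R^2$.

Apply Lemma 1(ii) again, now to the scalar features $\langle\theta,\phi_t\rangle$ and with $2$ in place of $\lambda$. Because $1+2x\le(1+x)^2$, pathwise coverage gives

$$\mathbb E\sum_j2^je_j(\theta)^2\le C_\star^2 .$$

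By Cauchy–Schwarz,

$$\mathbb E\Big|\sum_{j>k}e_j(\theta)\Big|\le C_\star\Big(\sum_{j>k}2^{-j}\Big)^{1/2}=C_\star2^{-k/2}\le\varepsilon/2 .$$

The integrand of $F$ is $1$-Lipschitz in $X_H$. Lemma 1(i) therefore gives $F(w_{\theta,k})\le1-J(\pi_\theta)+\varepsilon/2$. The condition on $n$ says that $R\sqrt{M/n}\le\varepsilon/2$. Lemma 2 and (3) finish the proof. ∎

### B.6 Proof of the limits

Actions are $\pm1$ throughout.

**Parts (a) and (b).** There are no observations, and $\mathcal H=\mathbb R$. Let $D$ be a set of action sequences that is disjoint from $-D$ and has behavior probability $q>0$. Write $u(\pi)=\Pr_\pi(D)-\Pr_\pi(-D)$. Assume that the comparators $\theta=\pm1$ satisfy $u(\pi_1)=-u(\pi_{-1})\ge1/2$.

Put $\Delta=\frac1{20}\min\{1,(nq)^{-1/2}\}$. In environment $\sigma\in\{\pm1\}$, the return is Bernoulli with mean $\frac12+\sigma\Delta(\mathbf 1_D-\mathbf 1_{-D})$. Then $J(\pi)=\frac12+\sigma\Delta u(\pi)$, so $J^\star\ge\frac12+\Delta/2$ in both environments.

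The KL divergence between Bernoulli laws with means $\frac12\pm\Delta$ is at most $4\Delta^2/(\frac14-\Delta^2)\le17\Delta^2$. The two data laws thus have KL divergence at most $34nq\Delta^2$. By Pinsker's inequality, their total variation distance is below $1/4$.

Since $|u|\le1$, the learner's expected return, averaged over $\sigma$, is at most $\frac12+\Delta/4$. Its regret is therefore at least $\Delta/4$ in one of the environments.

For (a), let $\phi_t=a_t$ for $t\le\log_2C$, and $\phi_t=0$ afterward. Let $D$ be the event that the first $\log_2C$ actions all equal $1$. Then $\prod_t(1+v_t)=C$, $q=1/C$, and $u(\pi_1)=1$.

For (b), let $\phi_t=\eta a_t$ and $D=\{\sum_ta_t\ge\eta H/2\}$. Hoeffding's inequality bounds both $q$ and $\Pr_{\pi_1}(D^c)$ by $e^{-\eta^2H/8}\le1/4$. Hence $u(\pi_1)\ge1/2$.

**Part (c).** We adapt the cubic form of Nesterov (2003). Take a graph with $N$ vertices, $m\ge1$ edges, and clique number $\omega$. Let $\mathcal H$ have one coordinate for each vertex and one for each edge.

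The first observation is a uniform edge $uv$. For $t=1,2,3$, the feature $\phi_t$ is $a_t$ times the basis vector of $u$, $v$, and $uv$, respectively. The return is $(1+a_1a_2a_3)/2$. Then $C=8$, the whole unit ball is admissible, and

$$J(\pi_\theta)=\frac12+\frac1{2m}\sum_{uv}\theta_u\theta_v\theta_{uv}.$$

The theorem of Motzkin & Straus (1965) states that the maximum of $\sum_{uv}z_uz_v$ over probability vectors $z$ is $(1-1/\omega)/2$. Suppose the vertex coordinates have squared norm $s$. Optimizing the edge coordinates and then the vertex coordinates makes the cubic sum equal to

$$s\sqrt{1-s}\,\sqrt{(1-1/\omega)/2}.$$

The best choice is $s=2/3$, so

$$J^\star=\frac12+\frac1{2m}\sqrt{\tfrac2{27}(1-1/\omega)} .$$

Distinct values of $\omega$ give values of $J^\star$ that are $\Omega(1/(mN^2))$ apart. Trajectories can be simulated, and $J(\pi_\theta)$ can be computed, in polynomial time. A near-optimal parameter at inverse-polynomial accuracy therefore determines $\omega$, which is NP-hard to compute.

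**Part (d).** Let $x\in\{\pm1\}^d$ be uniform. Let $y=x_{i_1}\cdots x_{i_r}$, flipped independently with probability $1/4$. The agent observes only $x$, takes $r$ actions, and receives $(1+y\prod_ta_t)/2$. A labeled example together with $r$ random signs gives a behavior trajectory.

In $(\mathbb R^d)^r$, let $\phi_t$ equal $\sqrt r\,a_tx$ in block $t$ and zero elsewhere. Then $\sum_tv_t=r^2d$. Let $\theta$ have the entry $r^{-1/2}$ at position $i_t$ of each block $t$, and zeros elsewhere.

This $\theta$ has norm one and multipliers $1+a_tx_{i_t}$. It has pathwise coverage $2^r$ and return $3/4$. To predict the label of a new input, run $\widehat\pi$ and output $\prod_ta_t$. The accuracy is $J(\widehat\pi)$, whose mean is at least $5/8$. ∎

### B.7 Proof of certified deployment

We use the median-of-means bound (Lugosi & Mendelson, 2019). Let $\delta'\le1/2$, and take $N\ge c_0\log(1/\delta')$ independent copies of a variable with variance at most $\sigma^2$. With probability at least $1-\delta'$, the estimator is within $c_0\sigma\sqrt{\log(1/\delta')/N}$ of the mean. The constant $c_0$ is universal.

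If $n$ is below a suitable constant multiple of $\iota$, return $\pi_\beta$. The claim is then trivial for large enough $c$.

Otherwise let $L=\lceil\log_2n\rceil$. For $1\le j\le L$, define $\rho_j$ by $C(\rho_j)=2^j$, and put $\sigma_j^2=e2^j\log2^j$. Divide half of the data into $B=\lceil\log_2(2L/\delta)\rceil$ batches of size $n'=\lfloor n/(2B)\rfloor$. On each batch and for each $j$, run the algorithm of Theorem 3 with features $\rho_j\phi$ and constant $2^j$.

Excess loss over the ball is nonnegative. By Lemma 2 and Markov's inequality, it exceeds $2\sigma_j/\sqrt{n'}$ with probability at most $1/2$. With probability at least $1-\delta/2$, every $j$ therefore has a candidate whose excess loss is at most this value.

For a candidate $w$, let

$$Z(w)=F(0)-F(w)=\mathbb E\big[(1-G)(1-(X_H)_+)\big].$$

The integrand is at most $|X_H-1|$ in absolute value, so its second moment is at most $\sigma_j^2$. Estimate each $Z(w)$ on the other half of the data, at level $\delta'=\delta/(2BL)$. With probability at least $1-\delta/2$, every estimate $\widehat Z(w)$ is within its radius $\beta_j=O(\sigma_j\sqrt{\iota/n})$.

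Deploy the candidate with the largest $\widehat Z(w)-\beta_j$ if that value is positive, and $\pi_\beta$ otherwise. On the two events above, (3) gives

$$J(\pi_{\rm dep})-J(\pi_\beta)\ge\max\Big\{0,\ \max_w\big(Z(w)-2\beta_j\big)\Big\}.$$

Fix an admissible $\theta$. If $C(\|\theta\|)>n$, the claimed bound is trivial. Otherwise choose the least $j\ge1$ with $2^j\ge C(\|\theta\|)$. Then $\|\theta\|\le\rho_j$ and $2^j\le2C(\|\theta\|)$. By Appendix B.4, the good candidate for this $j$ satisfies

$$Z(w)\ge J(\pi_\theta)-J(\pi_\beta)-2\sigma_j/\sqrt{n'} .$$

Combining the last two displays proves the theorem. ∎

### B.8 Proof for the ratio-preserving actor

**An expanded process.** Replace each step by $m=\lceil\log_{3/2}(2H\sqrt n)\rceil$ slots. In an active slot, the agent observes a fresh proposal $a\sim\pi_\beta(\cdot|h)$ and casts a vote $z\in\{\pm1\}$. The proposal is accepted with probability $(3+z)/6$. An accepted proposal is executed, and the remaining slots are idle. If all $m$ proposals are rejected, a fresh behavior draw is executed.

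Treat the votes as actions, with uniform voting as their behavior policy. Use the features $\phi=3z\,\psi(h,a)$ in active slots and zero in idle slots. These features are centered.

Under uniform voting and given $h$, the executed action has law $\pi_\beta$. It is independent of the votes, the acceptance pattern, and the rejected proposals. The original process depends only on executed actions. We can therefore simulate the other variables and turn each logged trajectory into an exact behavior trajectory of the expanded process.

**Comparators.** Since $3\eta\le1$, every $\theta$ in the unit ball is admissible. Its mean vote is $3\langle\theta,\psi\rangle$, so it accepts $a$ with probability $(1+\langle\theta,\psi(h,a)\rangle)/2$. Given acceptance in some slot, the executed action has law $\pi^{\rm g}_\theta$. By coupling, its return is within $H(2/3)^m\le n^{-1/2}$ of $J(\pi^{\rm g}_\theta)$.

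**Second moment.** Take $\lambda=2$ and $R=1$, so that $w_{\theta,mH}\in\mathcal B_R$. Put $\xi=3\sqrt2\,\eta$. Then $(1+\xi)^2\le3/2$.

Consider an original step that begins with lifted feature $\Psi$. Under behavior, slot $j$ is active with probability $2^{-(j-1)}$. The lifted feature before that slot has norm at most $(1+\xi)^{j-1}\|\Psi\|$. By Lemma 1(ii), the expected increase in squared norm over the step is at most

$$\xi^2\|\Psi\|^2\sum_{j\ge1}(3/4)^{j-1}=72\eta^2\|\Psi\|^2 .$$

We may thus take $M=e^{72\eta^2H}$. Lemma 2, applied with horizon $mH$, and (3) give the stated error and running time.

**Ratio box.** Condition on everything the policy has seen before the current step. Under any voting rule, acceptance probabilities lie in $[1/3,2/3]$. For $j\le m+1$, draw $j$ is therefore made with probability between $3^{-(j-1)}$ and $(2/3)^{j-1}$. The expected number of draws is at most three. The density of the executed action relative to $\pi_\beta$ lies between

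$$\tfrac13\sum_{j=1}^m3^{-(j-1)}+3^{-m}\ge\tfrac12\qquad\text{and}\qquad\tfrac23\sum_{j=1}^m(2/3)^{j-1}+(2/3)^m\le2 .$$

**Softmax policies.** Set

$$\psi=\sqrt{e-1}\,\bigoplus_{j\ge1}\frac{\varphi^{\otimes j}}{\sqrt{j!}},\qquad\theta=\frac1{\sqrt{e-1}}\bigoplus_{j\ge1}\frac{\vartheta^{\otimes j}}{\sqrt{j!}} .$$

Then $\|\theta\|\le1$ and $1+\langle\theta,\psi\rangle=\exp\langle\vartheta,\varphi\rangle$. The kernel is $\langle\psi,\psi'\rangle=(e-1)(e^{\langle\varphi,\varphi'\rangle}-1)$. For $\|\varphi\|\le\zeta\le1/30$, this gives $\|\psi\|\le\sqrt2\,\zeta\le1/20$. ∎
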